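# The Communication Cost of a Partition for Non-Strongly Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, the worst-case number of bits that $c$ nodes must broadcast to minimize a regularized smooth convex loss when the columns of the data matrix are partitioned among them. If $\omega_j'$ nodes may be active at row $j$, the answer is $\Lambda\sqrt{C/\epsilon}$. Here $\Lambda=\sum_j(\omega_j'-1)$, $\epsilon$ is the accuracy, and $C$ bounds the initial gap and the squared distance to a solution in the block norm. This holds for every pattern of active nodes, provided that $C/\epsilon$ exceeds a constant and $\Lambda$ exceeds a fixed power of $cC/\epsilon$. The lower bound covers all randomized protocols, with unlimited interaction and local computation. It is attained by accelerated block coordinate descent with exact local solves and rounded messages.

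**Keywords:** Coordinate descent, distributed algorithms, communication complexity, hypergraph partitioning.

## 1. Introduction

We study the amount of communication needed to solve

$$\min_{x\in\mathbb R^d}\ L(x):=\sum_{j=1}^n\phi_j(e_j^\top Ax)+R(x).\tag{1}$$

Each $\phi_j$ is convex with a 1-Lipschitz derivative, and $R(x)=\sum_iR_i(x^i)$ is proper, closed and convex. The coordinates are partitioned among $c\ge2$ nodes. Node $l$ owns a subvector $x^{(l)}$ and holds the corresponding columns $A_l$ and regularizer $R^{(l)}$.

For this setting Fercoq, Qu, Richtárik and Takáč [1] proposed Hydra², which converges at the rate $O(1/k^2)$. They showed that its iteration bound hardly depends on the partition once each node updates at least two coordinates per iteration. An iteration bound leaves out the cost of keeping $Ax$ synchronized. It also does not limit other methods, in which a node might inspect its columns and send any function of them. We determine the cost of the best method for a given partition.

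A *pattern* is a list of nonempty sets $E_1,\dots,E_n\subseteq\{1,\dots,c\}$ such that row $j$ of $A_l$ vanishes unless $l\in E_j$. Following the notation of [1], let

$$\omega_j':=|E_j|,\qquad \Lambda:=\sum_j(\omega_j'-1),\qquad \|x\|_B^2:=\sum_l\|A_lx^{(l)}\|^2 .$$

Thus $B$ is the block diagonal part of $A^\top A$. An instance with the given pattern, and any number of columns, is *admissible* if two conditions hold. First, it has a minimizer $x_*$ with

$$L(0)-L(x_*)+\tfrac12\|x_*\|_B^2\le C.\tag{2}$$

Second, the local functions $R^{(l)}(x)+\lambda\|A_lx-v\|^2$ attain their minima for all $v$ and $\lambda>0$. This is true for least squares, ridge regression, LASSO and the SVM dual.

In a *protocol*, the nodes broadcast bits. The previous bits and shared random coins determine who speaks next. The pattern, the losses $\phi_j$, $C$ and $\epsilon$ are public, and local computation is free. At the end each node outputs its own coordinates. Let $\operatorname{Bits}(C,\epsilon)$ be the least worst-case expected number of bits among protocols that achieve $L(x)-L(x_*)\le\epsilon$ with probability at least $2/3$ on every admissible instance.

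**Theorem 1.** *There are absolute constants $a,\kappa_0,T_0>0$ such that the following hold for every $c\ge2$, every pattern and all $0<\epsilon\le C$.*

*(a)* $\operatorname{Bits}(C,\epsilon)\le16\Lambda\lceil12\sqrt{C/\epsilon}\,\rceil$.

*(b) If $C/\epsilon\ge T_0^2$ and $\Lambda\ge(cC/\epsilon)^a$, then*

$$\operatorname{Bits}(C,\epsilon)\ge\kappa_0\,\Lambda\sqrt{C/\epsilon}.$$

*This holds already for ridge regression with at most $(cC/\epsilon)^a$ nonzeros in each row and column.*

Most of the paper is devoted to (b). The sets $E_j$ may all be different, so the problem need not split into dense subproblems. Moreover, row $j$ has to be charged about $\omega_j'$ times, although one broadcast reaches every node. Earlier bounds are discussed in Section 6.

## 2. The Algorithm

The method is APPROX [2] with one block per node, combined with unbiased rounding of the kind used in [3]. Call row $j$ *cut* if $\omega_j'\ge2$. We assume $\Lambda\ge1$, since otherwise no communication is needed.

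Let $z=(z^{(1)},\dots,z^{(c)})$, where $z^{(l)}\in\mathbb R^n$ is supported on the rows of node $l$. Put $\phi(r)=\sum_j\phi_j(r_j)$ and $F(z)=\phi(\sum_lz^{(l)})$. The gradient of $F$ is 1-Lipschitz in each block. Define

$$\alpha_t=\frac{(t+2c)^2}{8c^2},\qquad a_t=\alpha_t-\alpha_{t-1},$$

so that $c^2a_t^2\le\alpha_t/2$. For any sequence $(r_t)$, define $\bar r_0=r_0$ and

$$\alpha_t\bar r_t=\alpha_{t-1}\bar r_{t-1}+a_t\big(cr_t-(c-1)r_{t-1}\big).$$

Unrolling gives

$$\alpha_k\bar r_k=(\alpha_0-(c-1)a_1)r_0+\sum_{t=1}^{k-1}(ca_t-(c-1)a_{t+1})r_t+ca_kr_k.\tag{3}$$

All coefficients are nonnegative, so $\bar r_k$ is a convex combination of $r_0,\dots,r_k$.

**Algorithm 1.** Given an integer $T\ge1$, set $h=\sqrt{C/(\Lambda T)}$, $x_0=0$ and $z_0=0$. For $t=1,\dots,cT$:

1. Set $y_t=(\alpha_{t-1}\bar z_{t-1}+a_tz_{t-1})/\alpha_t$.
2. Pick a node $l$ uniformly with the shared coins. The other blocks of $x$ and $z$ stay unchanged.
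3. Let $x_t^{(l)}$ minimize $ca_t\big(\langle\nabla_lF(y_t),A_lx\rangle+R^{(l)}(x)\big)+\frac12\|A_lx-z_{t-1}^{(l)}\|^2$.
4. Obtain $z_t^{(l)}$ from $A_lx_t^{(l)}$ by rounding each entry in a cut row to an adjacent multiple of $h$, randomly and without bias.
5. Broadcast the entries of $(z_t^{(l)}-z_{t-1}^{(l)})/h$ in the cut rows of node $l$, using $|m|+2$ bits for an integer $m$.

The output is $\bar x_{cT}$.

Node $l$ can compute $\nabla_lF(y_t)$ from its own data and the broadcasts about its rows.

## 3. Convergence rate

**Theorem 2.** *On an admissible instance, Algorithm 1 broadcasts at most $16\Lambda T$ bits in expectation, and $\mathbb E L(\bar x_{cT})-L(x_*)\le48C/T^2$.*

*Proof.* Put $k=cT$, $\rho_t=R(x_t)$ and $z_*=(A_lx_*^{(l)})_l$. There are at most $2\Lambda$ pairs $(l,j)$ with $j$ cut and $l\in E_j$. Rounding all blocks would therefore add variance at most $\nu:=\Lambda h^2/2=C/(2T)$.

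Condition on the first $t-1$ iterations. Let $x^+$ collect the results of Step 3 for all $l$, and let $z^+=(A_lx^{+(l)})_l$. Since $\bar z_t=y_t+(ca_t/\alpha_t)(z_t-z_{t-1})$, block smoothness and convexity give

$$\alpha_t\mathbb EF(\bar z_t)\le\alpha_{t-1}F(\bar z_{t-1})+a_tF(z_*)+a_t\langle\nabla F(y_t),z^+-z_*\rangle+\tfrac14\mathbb E\|z_t-z_{t-1}\|^2.$$

Optimality in Step 3 gives

$$\begin{aligned}a_t\big(\langle\nabla F(y_t),z^+-z_*\rangle+R(x^+)-R(x_*)\big)&\le\tfrac1{2c}\big(\|z_{t-1}-z_*\|^2-\|z^+-z_*\|^2-\|z^+-z_{t-1}\|^2\big)\\&\le\tfrac12\mathbb E\big(\|z_{t-1}-z_*\|^2-\|z_t-z_*\|^2-\|z_t-z_{t-1}\|^2\big)+\tfrac\nu c.\end{aligned}$$

Also $R(x^+)=c\,\mathbb E\rho_t-(c-1)\rho_{t-1}$. Summing over $t$ and using (2), we get

$$\alpha_k\mathbb E[F(\bar z_k)+\bar\rho_k-L(x_*)]+\tfrac14\sum_t\mathbb E\|z_t-z_{t-1}\|^2\le\tfrac32C.\tag{4}$$

Write $\sum_l\bar z_k^{(l)}=A\bar x_k+\xi$. Given the sequence of chosen nodes, $\xi$ is a weighted sum of rounding errors, and these are martingale differences. By (3), the error made at time $t$ has weight at most $a_k(c+g)/\alpha_k$, where $g$ is the waiting time until the same node is chosen again. This time is geometric with mean $c$, whichever node was chosen. Hence $\mathbb E\xi=0$ and

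$$\mathbb E\|\xi\|^2\le k\,\frac\nu c\,\frac{5c^2a_k^2}{\alpha_k^2}\le\frac{5C}{4\alpha_k}.$$

Let $\Delta=L(\bar x_k)-L(x_*)$ and $\lambda_*=\nabla\phi(Ax_*)$. Smoothness and convexity of $\phi$, with optimality of $x_*$, imply $\Delta\ge\frac12\|\nabla\phi(A\bar x_k)-\lambda_*\|^2$. So convexity and Young's inequality give

$$F(\bar z_k)\ge\phi(A\bar x_k)+\langle\lambda_*,\xi\rangle-\Delta/2-\|\xi\|^2.$$

Since $\bar\rho_k\ge R(\bar x_k)$, inequality (4) yields

$$\tfrac12\alpha_k\mathbb E\Delta+\tfrac14\sum_t\mathbb E\|z_t-z_{t-1}\|^2\le3C.$$

The rate follows from $\alpha_k\ge T^2/8$. At most $2\Lambda T$ integers are sent in expectation, and an integer $m$ costs at most $2+m^2$ bits. The expected total is at most $4\Lambda T+12C/h^2=16\Lambda T$. ∎

Theorem 1(a) follows by Markov's inequality.

## 4. Hard Instances

### 4.1 Expanding pieces

A *piece* is a set of $N$ rows with a common value $\omega_j'=\omega\ge2$. Let $V$ be the set of nodes occurring in it. For $l\in V$, let $J_l$ be its rows in the piece and let $n_l=|J_l|$. Put

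$$p=\frac1\omega,\qquad \pi_l=\frac{pn_l}N,\qquad W_{lm}=\frac{|J_l\cap J_m|}{(\omega-1)n_l}\ \ (m\ne l),\qquad W_{ll}=0.$$

The Markov chain $W$ is reversible with respect to $\pi$. Its Dirichlet form is

$$\mathcal D(f,g)=\tfrac12\sum_{l,m}\pi_lW_{lm}(f_l-f_m)(g_l-g_m)=\sum_l\pi_lf_l\,(g-Wg)_l.$$

Call the piece *expanding* if $n_l\ge N/(16c^2)$ for all $l\in V$ and $\mathcal D(f,f)\ge\gamma\operatorname{Var}_\pi f$ for all $f$, where $\gamma=10^{-5}$.

The next lemma is an entropy version of the familiar extraction of an expander by maximizing a density [4].

**Lemma 3.** *Every piece with $N_0$ rows contains an expanding piece with at least $N_0/(3c^2)$ rows.*

*Proof.* Among its nonempty subsets, choose one maximizing $\ln N-2H(\pi)-|V|/c$, where $H$ is entropy in nats. Comparison with the whole set gives $N\ge N_0/(ec^2)$.

Split the chosen piece into two nonempty parts, with fractions $f_1,f_2$ of the rows and node sets $V_1,V_2$. Pick a uniform row and then a uniform node $\ell$ of that row, so that $\ell\sim\pi$. Let $Y$ indicate the part containing the row. Averaging the maximality inequalities for the two parts with weights $f_1,f_2$ gives

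$$2I(\ell;Y)+\sum_{i=1,2}f_i\frac{|V|-|V_i|}c\le H_2(f_1),\tag{5}$$

where $H_2$ is the binary entropy.

If $n_l\le N/2$, take $J_l$ as the first part. Then $l\notin V_2$, so $1/(2c)\le H_2(f_1)\le2\sqrt{f_1}$. This proves the bound on $n_l$.

Now suppose that some $S\subset V$ has $0<\sigma:=\pi(S)\le1/2$ and $\sum_{l\in S,m\notin S}\pi_lW_{lm}\le\sigma/200$. Let $\theta_j=|E_j\cap S|/\omega$, and take the rows with $\theta_j>1/2$ as the first part. The events $\{Y=1\}$ and $\{\ell\in S\}$ differ with probability

$$\mathbb E\min(\theta_j,1-\theta_j)\le2\mathbb E\,\theta_j(1-\theta_j)\le\sigma/100.$$

Thus $|f_1-\sigma|\le\sigma/100$, and $H_2(f_1)\ge0.99\,\sigma\ln(1/\sigma)$. Fano's inequality gives $H(Y\mid\ell)\le H_2(\sigma/100)\le0.1\,\sigma\ln(1/\sigma)$. Hence $I(\ell;Y)>H_2(f_1)/2$, which contradicts (5).

So the conductance of $W$ is at least $1/200$. By Cheeger's inequality [5], the spectral gap of a reversible chain is at least half its squared conductance. ∎

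### 4.2 A random matrix on a piece

Fix an expanding piece and an integer $T\ge T_0$, and put $K=cT$. A number or vector is *negligible* if its norm is at most $K^{O(1)}N^{-1/8}$, with an absolute exponent. We write $\approx$ and $\lessapprox$ for equality and inequality up to a negligible term. Only finitely many exponents occur below. We assume $N\ge K^{a_0}$, with $a_0$ so large that every negligible term we meet is below $K^{-10}$. Note that $\pi_l\ge1/(16c^3)\ge K^{-3}$.

Let $\Theta_l$ be the coordinate projector of $\mathbb R^N$ onto $\mathbb R^{J_l}$, so that $\sum_l\Theta_l=\omega I$. Let the $O_l$ be independent Haar-distributed rotations of the spaces $\mathbb R^{J_l}$. Let $A_l$ consist of the first $\lfloor pn_l\rfloor$ columns of $O_l$. Define

$$P_l=A_lA_l^\top,\qquad b=\mathbf 1/\sqrt N,\qquad G(x)=\|Ax-b\|^2+T^{-2}\|x\|^2.$$

Each $P_l$ is an orthogonal projector, and $\|x\|_B=\|x\|$. We first show that good solutions exist, using the conditioning technique of [6].

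**Lemma 4.** $\mathbb E\min_xG(x)\le3/T$.

*Proof.* We construct vectors $\psi_l^i,\varphi_l^i\in\mathbb R^{J_l}$ in stages $i=0,\dots,T-1$, starting from $\psi_l^0=\Theta_lb$. Let $S_l^i$ be the span of all $\psi_l^{i'}$ and $P_l\psi_l^{i'}$ with $i'<i$. It is invariant under $P_l$. Let $\hat\psi_l^i$ be the component of $\psi_l^i$ orthogonal to $S_l^i$, and define

$$P_l\hat\psi_l^i=\eta_l^i\hat\psi_l^i+(1-p)\varphi_l^i\quad\text{with }\varphi_l^i\perp\hat\psi_l^i,\qquad \psi_l^{i+1}=-\sum_{m\ne l}\Theta_l\varphi_m^i.$$

If $\hat\psi_l^i=0$, take $\eta_l^i=p$. Since $P_l$ is a projector, $(1-p)^2\|\varphi_l^i\|^2=\eta_l^i(1-\eta_l^i)\|\hat\psi_l^i\|^2$.

Condition on the earlier stages. The restrictions of the $P_l$ to the complements of the $S_l^i$ are then independent uniformly random projectors. Their dimensions and ranks have dropped by at most $2T$. So the $\varphi_l^i$ are independent, and each is spherically symmetric in a subspace of $\mathbb R^{J_l}$ of codimension at most $2T$.

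Linear forms, and quadratic forms given by projectors, have variance $O(1/m)$ on a unit sphere of dimension $m$. By Chebyshev's inequality, the following hold at all stages outside an event of negligible probability:

- $\eta_l^i\approx p$;
- the direction of $\varphi_m^i$ has squared mass $\approx|J_l\cap J_m|/n_m$ on $J_l$;
- this direction has a negligible component in $S_l^{i+1}$ for $l\neq m$;
- the directions of distinct $\varphi$'s have negligible inner products, also after applying any $\Theta_l$.

We have $p/(1-p)=1/(\omega-1)$ and $\sum_{m\ne l}|J_l\cap J_m|=(\omega-1)n_l$. Hence $\max_lN\|\psi_l^i\|^2/n_l$ starts at 1 and grows by a factor $\lessapprox1$ per stage. It follows that

$$\|\psi_l^i\|^2\lessapprox\frac{n_l}N,\qquad \sum_l\|\varphi_l^i\|^2\lessapprox\frac1{1-p},\qquad \hat\psi_l^i\approx\psi_l^i.$$

Choose $x$ so that $A_lx^{(l)}=\sum_{i<T}(1-i/T)P_l\hat\psi_l^i$. The summands are orthogonal, so $\|x\|^2\lessapprox T$. Moreover, $p\sum_l\psi_l^0=b$ and $p\sum_l\psi_l^{i+1}=-(1-p)\sum_l\varphi_l^i$. Telescoping gives

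$$Ax-b\approx\frac{1-p}T\sum_{i<T}\sum_l\varphi_l^i,\qquad \|Ax-b\|^2\lessapprox\frac1T.$$

Thus $G(x)\lessapprox2/T$. On the exceptional event we use $G(0)=1$. ∎

## 5. New Lower Bound

We keep the setting of Section 4.2. From the transcript of a protocol we build a dual vector $y$ that certifies a residual of order at least $1/\|y\|$. We then show that $\|y\|^2$ can reach order $T$ only if the protocol reveals order $\omega NT$ bits of information.

Fix a deterministic protocol of length $\bar t$ with transcript $\Pi$. The nodes hold independent inputs, and the input of $l\in V$ includes $O_l$. Write $O=(O_l)_l$ and set

$$M=20/\gamma,\qquad M'=4M+400,\qquad k=\lfloor T/(8000M')\rfloor.$$

In Sections 5.1–5.3 we assume

$$I(O;\Pi)\le2\kappa\,\omega NT,\tag{6}$$

where $\kappa$ is a small absolute constant. The constants are chosen in the order $\kappa$, $T_0$, $a_0$, with $T_0$ an integer.

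### 5.1 Clean protocols

The *features* of node $l$ are $P_l$ and the matrices $F_{lm}=(P_l-\mathbb EP_l)\Theta_m(P_l-\mathbb EP_l)$ for $m\ne l$. With $p_l=\lfloor pn_l\rfloor/n_l$, orthogonal invariance gives $\mathbb EP_l=p_l\Theta_l$ and

$$\mathbb EF_{lm}=\frac{p_l(1-p_l)}{n_l+1-2/n_l}\Big(|J_l\cap J_m|\,\Theta_l+(1-2/n_l)\Theta_l\Theta_m\Big).$$

Therefore, in operator norm,

$$\mathbb EP_l\approx p\,\Theta_l,\qquad \mathbb EF_{lm}\approx p(1-p)\frac{|J_l\cap J_m|}{n_l}\Theta_l.\tag{7}$$

We extend the protocol by a cleaning step, an idea taken from Girish, Sinha, Tal and Wu [7]. Let $\delta=N^{-1/2}$. After each original bit, the speaker repeats the following for as long as possible. If one of its features $F$ and a matrix $H$ with $\|H\|_F=1$ satisfy

$$\operatorname{Var}\big(\langle H,F\rangle\mid\text{everything announced}\big)>\delta,$$

it announces the multiple of $\sqrt\delta$ nearest to $\langle H,F\rangle$. The pair $(F,H)$ is selected by a fixed public rule.

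Let $\Pi'$ be the extended transcript. Let $\mathcal F_t$ be generated by its part up to the end of the cleaning after bit $t$. For a feature $F$, put $\tilde F(t)=\mathbb E[F\mid\mathcal F_t]-\mathbb EF$.

The set of inputs producing a given partial transcript is a product set. So the inputs remain independent given $\mathcal F_t$, and only the speaker's matrices $\tilde F$ change at step $t$.

**Lemma 5.** *Cleaning terminates almost surely. For all $t$, all $H$ and all features $F$,*

$$\operatorname{Var}(\langle H,F\rangle\mid\mathcal F_t)\le\delta\|H\|_F^2.\tag{8}$$

*Moreover,*

$$\mathbb E\sum_F\|\tilde F(\bar t)\|_F^2\le K^4,\qquad \mathbb E\sum_l\pi_l\|\tilde P_l(\bar t)\|_F^2\le k/5000.\tag{9}$$

*Proof.* An announcement lowers the variance in question to at most $\delta/4$. It therefore raises the conditional expectation of the bounded submartingale $\sum_F\|\tilde F\|_F^2$ by at least $\delta/2$. So the number $Q$ of announcements satisfies

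$$\mathbb EQ\le\frac2\delta\,\mathbb E\sum_F\|\tilde F(\bar t)\|_F^2<\infty.$$

Haar measure on $SO(m)$, $m\ge3$, satisfies $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{O(\lambda^2/m)}$ for every $g$ that is 1-Lipschitz in the Frobenius norm [8, Chapter 5]. Features are 4-Lipschitz functions of $O_l$. This gives (8) at $t=0$, and cleaning gives it for $t>0$.

Now use the entropy inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^g$. Take $\mu$ to be Haar measure, $\nu$ the law of $O_l$ given $\Pi'$, and $g=\lambda\langle\tilde F(\bar t),F-\mathbb EF\rangle$. Optimizing $\lambda$ gives

$$\mathbb E\|\tilde F(\bar t)\|_F^2=O\big(I(O_l;\Pi')/n_l\big)$$

for each feature of node $l$. By independence, $\sum_lI(O_l;\Pi')\le I':=I(O;\Pi')$. So the two sums in (9) are $O(c^3I'/N)$ and $O(I'/(\omega N))$.

Each announcement has at most $N$ possible values. Hence

$$I'\le I(O;\Pi)+\mathbb EQ\ln N\le I(O;\Pi)+O(c^3N^{-1/2}\ln N)\,I'.$$

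Thus $I'\le4\kappa\omega NT$, and (9) follows when $\kappa$ is small. ∎

### 5.2 The dual vector

Let $X_l(t)=\mathbb E[P_l\mid\mathcal F_t]$, so that $0\preceq X_l\preceq I$. We define vectors $w_l(t)\in\mathbb R^{J_l}$, starting from $w_l(0)=0$, together with

$$z_l=\Theta_l\Big(b-\sum_{m\ne l}w_m\Big),\qquad v_l=pz_l+(1-p)w_l,\qquad y=b-\sum_lw_l.$$

If node $l\in V$ speaks at step $t$, we add

$$g_t=\frac1{1-p}\big(X_l(t)-X_l(t-1)\big)z_l(t-1)$$

to $w_l$. If the speaker is outside $V$, we set $g_t=0$. All these processes are martingales. The vector $z_l$ does not move when $l$ speaks, and $z_l-w_l=\Theta_ly$.

Define the *levels* of the nodes and their lower quantile by

$$U_l=\frac N{n_l}\|z_l\|^2,\qquad q=\max\{u:\pi(U\ge u)\ge0.9\}.$$

Then $q(0)=1$. Put $t_0=0$, and let $t_i$ be the first $t>t_{i-1}$ with $q(t)\ge q(t_{i-1})+M'$, or $\infty$ if there is none. The steps in $(t_{i-1},t_i]$ form *phase* $i$. Let $w_{m,i}(t)=w_m(t\wedge t_i)-w_m(t\wedge t_{i-1})$.

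Let $Z_t$ be the matrix with $N$ columns obtained by stacking all matrices $\tilde F(t)$, all rows $(\Theta_lb)^\top$, and all rows $(\Theta_lw_{m,i}(t))^\top$ with $i\le k$. Let $t_*$ be the smallest of $\bar t$, $t_k$ and the first time at which $\|Z_t\|_F>K^3$. Since $\|g_t\|\le2\max_l\|z_l(t-1)\|$, all the vectors above have norm $K^{O(1)}$ up to and including time $t_*$.

**Lemma 6.** *With probability at least $0.99$, the following hold for all $t\le t_*$ and $l\in V$.*

*(a) $Z_{t-1}g_t\approx0$ if $t\ge1$.*

*(b) The vectors $\Theta_lb$ and $\Theta_lw_{m,i}$, for $m\in V$ and $i\le k$, have negligible pairwise inner products.*

*(c) $\tilde P_lz_l\approx(1-p)w_l$, and hence $X_lz_l\approx v_l$.*

*(d) $z_l^\top\tilde Fz_l\approx0$ for every feature $F$ of node $l$.*

*(e) $v_l(t_i)^\top\big(X_l(t_*)-X_l(t_i)\big)v_l(t_i)\approx0$ whenever $t_i\le t_*$.*

*Proof.* Write $D_{F,t}=\tilde F(t)-\tilde F(t-1)$. We first prove

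$$\mathbb E\sum_{t\le t_*}\sum_F\|Z_{t-1}D_{F,t}Z_{t-1}^\top\|_F^2\le K^{O(1)}\sqrt\delta.\tag{10}$$

For $t\le t_*$ we have $\|Z_t-Z_{t-1}\|_F^2\le K^{O(1)}\sum_F\|D_{F,t}\|_F^2$. By (9), the stopped martingale $Z$ has total variance $K^{O(1)}$.

Divide time into epochs, ending an epoch as soon as $Z$ is more than $\delta^{1/4}$ away, in Frobenius norm, from its value at the start of the epoch. By orthogonality of martingale increments, the expected number of epochs is at most $K^{O(1)}/\sqrt\delta$.

In an epoch starting at time $\sigma<t_*$, replace $Z_{t-1}$ by $Z_\sigma$. This changes the matrix in (10) by at most $2K^3\delta^{1/4}\|D_{F,t}\|_F$. By (9), the expected sum of the squared changes is at most $K^{O(1)}\sqrt\delta$. After the replacement, (8) applied to each pair of rows of $Z_\sigma$ gives

$$\mathbb E\Big[\sum_{t>\sigma}\|Z_\sigma D_{F,t}Z_\sigma^\top\|_F^2\,\Big|\,\mathcal F_\sigma\Big]\le\delta\|Z_\sigma\|_F^4\le\delta K^{12}.$$

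Summing over epochs and features proves (10).

Each $z_l^\top$ is a signed sum of at most $1+ck$ rows of $Z$. So (10) implies

$$\mathbb E\sum_{t\le t_*}\Big(\|Z_{t-1}g_t\|^2+\sum_{l,F}\big(z_l(t-1)^\top D_{F,t}\,z_l(t-1)\big)^2\Big)\le K^{O(1)}N^{-1/4}.\tag{11}$$

This controls (a). Each quantity in (b)–(d) starts at zero, and we now identify its increments.

In (b), two distinct vectors never move at the same step. Their inner product is thus a martingale whose increments are zero or entries of $Z_{t-1}g_t$.

In (c), the vector $\tilde P_lz_l-(1-p)w_l$ does not change when $l$ speaks. Otherwise it changes by the martingale difference $-\tilde P_l(t-1)g_t$, which is a subvector of $-Z_{t-1}g_t$.

In (d), the increment is $z_l^\top D_{F,t}z_l$ when $l$ speaks. Otherwise it is $-2z_l^\top\tilde Fg_t+g_t^\top\tilde Fg_t$, with $z_l$ and $\tilde F$ taken at time $t-1$. The first two expressions are martingale differences controlled by (11). By Cauchy–Schwarz, the last satisfies

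$$\mathbb E\sum_{t\le t_*}|g_t^\top\tilde Fg_t|\le\Big(\mathbb E\sum_{t\le t_*}\|g_t\|^2\Big)^{1/2}\Big(\mathbb E\sum_{t\le t_*}\|Z_{t-1}g_t\|^2\Big)^{1/2}\le K^{O(1)}N^{-1/8}.$$

Finally, the quantity in (e) has second moment at most $K^{O(1)}\delta$ by (8). Doob's maximal inequality, Markov's inequality and a union bound over $K^{O(1)}$ processes complete the proof. ∎

### 5.3 The cost of a phase

**Lemma 7.** *With probability at least $0.97$, the conclusions of Lemma 6 hold, $t_*=\bar t$, and at time $\bar t$,*

$$\langle y,b\rangle\approx1,\qquad \|y\|^2\le6kM',\qquad \sum_lz_l^\top X_l(I-X_l)z_l\lessapprox1.$$

*Proof.* By Lemma 6, (9) and Markov's inequality, with probability at least $0.97$ we have (a)–(e) together with

$$\sum_F\|\tilde F(t_*)\|_F^2\le100K^4,\qquad \sum_l\pi_l\|\tilde P_l(t_*)\|_F^2\le k/50.\tag{12}$$

We argue deterministically on this event, at times $t\le t_*$.

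*Step 1: a conserved quantity.* Put

$$\mu_l=\frac{z_l^\top X_l(I-X_l)z_l}{1-p}\ge0.$$

Up to the factor $1-p$, this is the remaining variance of $P_lz_l$ given the transcript. By (b) and (c),

$$\|z_l\|^2\approx\frac{n_l}N+\sum_{m\ne l}\|\Theta_lw_m\|^2,\qquad \mu_l\approx p\|z_l\|^2-(1-p)\|w_l\|^2.\tag{13}$$

Let $\bar U=\sum_l\pi_lU_l$. Summing (13) and using $\sum_l\Theta_l=\omega I$ gives

$$\bar U\approx1+(1-p)\sum_l\|w_l\|^2,\qquad \sum_l\mu_l\approx1.\tag{14}$$

Summing the inner products in (b) over $l$ also gives $\langle y,b\rangle\approx1$ and $\|y\|^2\approx1+\sum_l\|w_l\|^2\lessapprox2\bar U$.

*Step 2: most levels are close to $q$.* For $m\ne l$, use (c), Jensen's inequality, (d) and (7), in this order:

$$(1-p)^2\|\Theta_lw_m\|^2\approx\|\Theta_l\tilde P_mz_m\|^2\le z_m^\top\mathbb E[F_{ml}\mid\mathcal F_t]z_m\approx p(1-p)\frac{|J_l\cap J_m|}{N}U_m.$$

With (13), this gives $U\le2+WU$ entrywise.

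Let $f=(U-q)_+$, and take norms in $L^2(\pi)$. The support of $f$ has $\pi$-measure at most $0.9$, so $\operatorname{Var}_\pi f\ge0.1\|f\|^2$. Hence

$$0.1\gamma\|f\|^2\le\mathcal D(f,f)\le\mathcal D(f,U)\le2\|f\|.$$

So $\|f\|\le M$, and

$$\bar U\le q+M,\qquad \pi(U>q+4M)\le1/16.\tag{15}$$

*Step 3: the quantile cannot jump far.* By (a), in one step every $U_l$ changes by an amount $\gtrapprox0$. If node $m$ speaks, $z_m$ is unchanged. So (13) and (14) show that $\bar U$ changes by

$$\bar U(t)-\bar U(t-1)\approx\mu_m(t-1)-\mu_m(t)\lessapprox1.$$

Thus the nodes whose level rises by more than 4 have $\pi$-measure at most $0.3$. With (15), this yields $q(t)\le q(t-1)+4M+4$. Consequently $q(t)\le1+2kM'$ for $t\le t_*$. Step 1 and (15) now give $\|y\|^2\le6kM'$.

The rows $\Theta_lb$ and $\Theta_lw_{m,i}$ of $Z$ have total squared norm $\approx\omega\|y\|^2\le K$. By (12), $\|Z_{t_*}\|_F<K^3$. It remains to exclude $t_*=t_k$.

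*Step 4: a completed phase reveals vectors close to the ranges of the $P_l$.* Suppose $t_*=t_k$. Call node $l$ *good* in phase $i$ if

$$U_l(t_i)\ge q(t_i),\qquad U_l(t_{i-1})\le q(t_{i-1})+4M,\qquad \mu_l(t_{i-1}),\ \mu_l(t_i)\le20\pi_l.$$

By (14) and (15), the good nodes have $\pi$-measure at least $0.7$ in every phase. The level of a good node rises by at least 400.

Let $r_{l,i}=v_l(t_i)-v_l(t_{i-1})$. By (b), this vector has negligible inner product with $v_l(t_{i-1})$ and with each $r_{l,i'}$, $i'\ne i$. Also

$$\|v_l\|^2\approx z_l^\top X_l^2z_l\approx\pi_lU_l-(1-p)\mu_l.$$

So a good node has $\|r_{l,i}\|^2\gtrapprox380\pi_l$.

By (c), (e) and $X(I-X)X\preceq X(I-X)$, we have

$$v_l(t_i)^\top(I-X_l(t_*))v_l(t_i)\lessapprox\mu_l(t_i).$$

The same holds at $t_{i-1}$, so $r_{l,i}^\top(I-X_l(t_*))r_{l,i}\lessapprox80\pi_l$. Since $p\le1/2$, the unit vector $\hat r_{l,i}$ along $r_{l,i}$ satisfies

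$$\hat r_{l,i}^\top\tilde P_l(t_*)\hat r_{l,i}\ge1/4.$$

Let $k_l$ count the good phases of $l$, and let $H_l=\sum\hat r_{l,i}\hat r_{l,i}^\top$, summed over these phases. Near-orthogonality gives $\|H_l\|_F^2\le2k_l$, while $\langle H_l,\tilde P_l(t_*)\rangle\ge k_l/4$. Hence $\|\tilde P_l(t_*)\|_F^2\ge k_l/32$, and

$$\sum_l\pi_l\|\tilde P_l(t_*)\|_F^2\ge0.7k/32>k/50.$$

This contradicts (12). ∎

### 5.4 From a piece to the whole pattern

We now drop assumption (6).

**Lemma 8.** *If the output satisfies $G(x)\le250/T$ with probability at least $0.1$, then $I(O;\Pi)\ge\kappa\,\omega NT$.*

*Proof.* Suppose the information is smaller. Let $u_l=A_lx^{(l)}$, and call $G(x)\le250/T$ a success. On success, $\sum_l\|u_l\|^2\le250T$.

Append a final stage in which the nodes announce vectors $\hat u_l$. These are obtained by rounding the entries of $u_l$ to the nearest multiple of $1/(100\sqrt{\omega N})$. Encode an integer $m$ with $O(\log(2+|m|))$ bits. On success the stage takes $O(\omega N\log T)$ bits, by concavity of the logarithm. Cut it off at this length, and set any entries not received to zero. On success,

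$$\sum_l\|u_l-\hat u_l\|^2\le10^{-4},\qquad \|\hat u_l\|\le K.$$

For $T\ge T_0$, the longer protocol satisfies (6), so Lemma 7 applies to it.

At the final time, put $\zeta_l=(P_l-X_l)z_l$. Then $\mathbb E[\|\zeta_l\|^2\mid\mathcal F_{\bar t}]=z_l^\top X_l(I-X_l)z_l$. By Markov's inequality and (8), outside a further event of probability $0.02$ we have $\sum_l\|\zeta_l\|^2\lessapprox100$, and $\langle\zeta_l,\hat u_l\rangle\approx0$ whenever $\|\hat u_l\|\le K$.

The excluded events have total probability at most $0.05$, so some successful outcome avoids them all. For this outcome, (c) gives $(1-p)\Theta_ly\approx(I-X_l)z_l$. Since $P_lu_l=u_l$,

$$(1-p)\langle y,u_l\rangle\approx\langle\zeta_l,u_l\rangle\approx\langle\zeta_l,u_l-\hat u_l\rangle.$$

Therefore $|\langle y,Ax\rangle|\lessapprox0.2$, and $\langle y,b-Ax\rangle\ge1/2$. It follows that

$$\|Ax-b\|^2\ge\frac1{4\|y\|^2}\ge\frac1{24kM'}>\frac{250}T,$$

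which contradicts success. ∎

*Proof of Theorem 1(b).* Put $T=\lfloor\sqrt{C/\epsilon}\rfloor$ and $N_0=\lceil3c^2(cT)^{a_0}\rceil$. Choose $a$ so that $(cC/\epsilon)^a\ge2c^2N_0$.

While there are $N_0$ unused cut rows with the same $\omega_j'$, apply Lemma 3 to them and remove the resulting piece. The rows left over contribute at most $c^2N_0\le\Lambda/2$ to $\Lambda$. We obtain disjoint expanding pieces $e$ with

$$(cT)^{a_0}\le N_e\le N_0,\qquad \sum_e\omega_eN_e\ge\Lambda/2.$$

Let the weights $\beta_e$ be proportional to $\omega_eN_e$ and sum to 1.

On each piece, place an independent matrix from Section 4.2, with its own columns and with right-hand side multiplied by $\sqrt{\beta_e}$. Set the remaining rows to zero. Every row and column has at most $N_0$ nonzeros. Consider the ridge regression objective

$$L(x)=\tfrac12\|Ax-b\|^2+\tfrac1{2T^2}\|x\|^2=\tfrac12\sum_e\beta_e\,G_e\big(x_e/\sqrt{\beta_e}\big).$$

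Scaling $b$ scales $C$ and $\epsilon$ by the same factor. We may thus assume $C=31T$ and $\epsilon\le31/T$.

By Lemma 4, $L(x_*)\le30/T$ with probability at least $0.95$. In that case $\frac12\|x_*\|_B^2\le30T$. Since $L(0)=1/2$, the instance is then admissible.

Take any correct protocol with expected cost at most $\mathcal B$ on admissible instances. Cut it off or pad it to $\lfloor20\mathcal B\rfloor$ bits. It achieves $L(x)\le61/T$ with probability at least $0.95\cdot(2/3-1/20)>0.58$. Fix all its coins so that this remains true.

When $L(x)\le61/T$, the pieces with $G_e\le250/T$ have total weight at least $1/2$. Hence the pieces on which this happens with probability at least $0.1$ have total weight at least $0.19$. Apply Lemma 8 to each of them, treating the other pieces as part of the nodes' inputs. Since the pieces are independent,

$$20\mathcal B\ge H(\Pi)\ge\sum_eI(O^e;\Pi)\ge0.19\,\kappa T\Lambda/2.\qquad∎$$

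## 6. Comparison of old and new bounds

**Round bounds.** Arjevani and Shamir [9] proved that order $1/\sqrt\epsilon$ rounds are necessary for partitioned samples, and Chen, Luo and Zhang [10] did so for partitioned features. Both results require the iterates to stay in prescribed linear spans. The recent bounds of Dereziński, Epperly and Meyer [11] and of Shamir [12] cover all randomized linear solvers, but allow access to the matrix only through matrix–vector products. Theorem 1 has neither restriction.

**Bit bounds.** Unrestricted lower bounds go back to Tsitsiklis and Luo [13]. Alistarh and Korhonen [14] extended them to many nodes with point-to-point messages. These bounds are logarithmic in $1/\epsilon$, and [14] leaves the dependence on conditioning open. The regression bounds of [15, 16] are stated in terms of dimension, number of nodes, bit length and accuracy. To our knowledge, no earlier work determines the complexity for each pattern.

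**The effect of the partition.** The quantity $\Lambda$ is the connectivity objective of hypergraph partitioning. Çatalyürek and Aykanat [17] showed that it counts the words exchanged in the standard parallel matrix–vector product. In the range of Theorem 1(b), it also governs the best possible protocol for (1). For fixed $C/\epsilon$, the worst-case costs of two patterns are proportional to their values of $\Lambda$, up to an absolute constant. Thus two partitions can differ greatly in cost even though the iteration bounds of [1] for them are nearly equal.

The spectral parameter $\sigma'$ of [1], which is expensive to compute, enters neither bound. Note, however, that $C$ depends on the partition through $B$.

**Scope.** The lower bound is a worst case over matrices compatible with the pattern, and a particular matrix may be easier. It also applies to point-to-point protocols, since their messages can be broadcast. The matching upper bound is for the broadcast model and does not count the work in Step 3. The constants in Theorem 1(b) are far from optimized, and the complexity for $\Lambda<(cC/\epsilon)^a$ is not determined here.
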